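# An Elementary Analysis of Nearest Subspace Classification with Missing Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof of Chi's theorem that the residuals of the nearest subspace classifier are nearly preserved when the training samples and the test sample are only partly observed. The training error is treated as a vector in Euclidean space, and both bounds for the test sample follow from one estimate for rank-one updates. No concentration inequality or perturbation theorem is imported. The proof also removes both sampling hypotheses of the theorem, improves its constants, and eliminates the ambient dimension from the training error.**

***Index Terms*—nearest subspace, missing data, Frobenius norm, sampling without replacement**

## I. Introduction

The nearest subspace classifier (NSC) [1] represents each class by a principal subspace of its training samples, and labels a test sample by the closest subspace. Chi [2] introduced a robust version (RNSC) for incomplete data. The main result of that work, [2, Theorem 3], states that each RNSC residual, once rescaled, is close with high probability to the residual computed from complete data.

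The proof in [2] rests on substantial tools. The training samples are handled by the noncommutative Bernstein inequality [3], a matrix variance computation, and the Davis–Kahan theorem [4]. The test sample is handled through the analysis of Balzano, Recht and Nowak [5], which uses McDiarmid's inequality and the noncommutative Bernstein inequality again.

In this paper, we prove the theorem from two second-order Taylor expansions and elementary linear algebra. Two observations make this possible. First, the training bound in the theorem already follows from an estimate in the Frobenius norm, so that step needs no matrix concentration. Second, each observed test coordinate contributes a rank-one matrix, and in a rank-one direction the second derivative of the trace exponential is controlled by the scalar Hölder inequality. The resulting estimate gives both the lower and the upper bound on the test residual. Our three lemmas are forms of known results. Each is credited where it appears and proved in full.

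Section II recalls the model and the classifier. Section III contains the whole proof, Section IV compares it with earlier arguments, and Section V concludes.

*Remark:* We write $\|\cdot\|_2$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $x(a)$ for the $a$th entry of $\mathbf{x}$. The eigenvalues of a symmetric matrix are $\lambda_1\ge\lambda_2\ge\cdots$, and $\preceq$ is the semidefinite order. A principal subspace of rank $k$ is spanned by orthonormal eigenvectors for $\lambda_1,\dots,\lambda_k$, with ties broken by any fixed rule.

## II. The Robust Nearest Subspace Classifier

### A. Problem Formulation

The theorem concerns one class at a time, so we omit the class index. The training samples $\mathbf{x}_1,\dots,\mathbf{x}_n$ and the test sample $\mathbf{y}$ are fixed unit vectors in $\mathbb{R}^M$. Let $1\le k<M$, and let $\mathbf{P}$ be the orthogonal projection onto the principal subspace of rank $k$ of $\mathbf{\Sigma}=\sum_j\mathbf{x}_j\mathbf{x}_j^T$. The NSC residual and the normalized eigengap are

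$$r=\|(\mathbf{I}-\mathbf{P})\mathbf{y}\|_2,\qquad \alpha=\frac{\lambda_k(\mathbf{\Sigma})-\lambda_{k+1}(\mathbf{\Sigma})}{n}.$$

We assume $\alpha>0$, without which the bounds are void. Since $\operatorname{tr}\mathbf{\Sigma}=n$, we have $\alpha\le1$.

The observed training samples $\mathbf{z}_j$ have entries $z_j(a)=p_j(a)x_j(a)$, where the masks $p_j(a)$ are independent Bernoulli variables of mean $\delta\in(0,1]$. The test sample is observed on a list $\Omega$ of $m\ge1$ coordinates, drawn uniformly and independently of the masks. We allow sampling either without replacement, as in [2], or with replacement, as in [5]. A subscript $\Omega$ selects the corresponding rows.

### B. Algorithm Details

The RNSC forms the matrix

$$\hat{\mathbf{\Sigma}}=\sum_{j=1}^n\left[\mathbf{z}_j\mathbf{z}_j^T-(1-\delta)\operatorname{diag}(\mathbf{z}_j\mathbf{z}_j^T)\right],\tag{1}$$

and takes an orthonormal basis $\hat{\mathbf{B}}\in\mathbb{R}^{M\times k}$ of its principal subspace. It then selects the class that minimizes

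$$\hat r_\Omega=\min_{\mathbf{c}\in\mathbb{R}^k}\|\mathbf{y}_\Omega-\hat{\mathbf{B}}_\Omega\mathbf{c}\|_2 .$$

## III. Theoretical Analysis

As in [2], we compare $r$ with $\hat r_\Omega$ through the intermediate residual $\hat r=\|(\mathbf{I}-\hat{\mathbf{P}})\mathbf{y}\|_2$, where $\hat{\mathbf{P}}=\hat{\mathbf{B}}\hat{\mathbf{B}}^T$.

### A. Missing data in the training samples

We start with a tail bound for sums of vectors. The use of the hyperbolic cosine is due to Pinelis and Sakhanenko [6], [7].

**Lemma 1:** Let $\boldsymbol{\xi}_1,\dots,\boldsymbol{\xi}_n$ be independent zero-mean random vectors in a Euclidean space, with $\|\boldsymbol{\xi}_j\|_2\le1$ and $\sum_j\mathbb{E}\|\boldsymbol{\xi}_j\|_2^2\le\sigma^2$. Then for $0<\theta\le1/2$,

$$\Pr\Big[\Big\|\sum_j\boldsymbol{\xi}_j\Big\|_2>2\theta\sigma^2\Big]\le2e^{-\theta^2\sigma^2}.\tag{2}$$

*Proof:* The function $f(\mathbf{x})=\cosh(\theta\|\mathbf{x}\|_2)$ is smooth. At $\mathbf{x}\neq\mathbf{0}$, its Hessian has radial eigenvalue $\theta^2f(\mathbf{x})$ and tangential eigenvalue $\theta\sinh(\theta\|\mathbf{x}\|_2)/\|\mathbf{x}\|_2$. Since $\tanh t\le t$ for $t\ge0$, we get $\nabla^2f\preceq\theta^2f\,\mathbf{I}$ everywhere. Within distance one of $\mathbf{x}$ we have $f\le e^\theta f(\mathbf{x})\le2f(\mathbf{x})$. The linear term in Taylor's formula has mean zero, so

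$$\mathbb{E}f(\mathbf{x}+\boldsymbol{\xi}_j)\le\left(1+\theta^2\,\mathbb{E}\|\boldsymbol{\xi}_j\|_2^2\right)f(\mathbf{x}).$$

Adding the independent summands one at a time gives $\mathbb{E}f(\sum_j\boldsymbol{\xi}_j)\le e^{\theta^2\sigma^2}$. On the event in (2) we have $f(\sum_j\boldsymbol{\xi}_j)>\frac12e^{2\theta^2\sigma^2}$, so Markov's inequality gives the claim. ∎

The next lemma converts a Frobenius error into a residual error. Its proof is the curvature argument of Vu and Lei [8, Lemma 4.2 and Corollary 4.1].

**Lemma 2:** For every realization of the masks,

$$|r-\hat r|\le\frac{\sqrt2\,\|\hat{\mathbf{\Sigma}}-\delta^2\mathbf{\Sigma}\|_F}{n\delta^2\alpha}.\tag{3}$$

*Proof:* Let $s=(k-\operatorname{tr}\mathbf{P}\hat{\mathbf{P}})^{1/2}$. Expanding the squares shows that

$$\|(\mathbf{I}-\hat{\mathbf{P}})\mathbf{P}\|_F=\|(\mathbf{I}-\mathbf{P})\hat{\mathbf{P}}\|_F=s,\qquad\|\mathbf{P}-\hat{\mathbf{P}}\|_F=\sqrt2\,s.$$

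Applying $\mathbf{I}-\hat{\mathbf{P}}$ to $\mathbf{y}=\mathbf{P}\mathbf{y}+(\mathbf{I}-\mathbf{P})\mathbf{y}$ gives $\hat r\le s+r$. By symmetry, $|r-\hat r|\le s$.

Since $\mathbf{\Sigma}\mathbf{P}\succeq\lambda_k(\mathbf{\Sigma})\mathbf{P}$ and $\mathbf{\Sigma}(\mathbf{I}-\mathbf{P})\preceq\lambda_{k+1}(\mathbf{\Sigma})(\mathbf{I}-\mathbf{P})$,

$$\operatorname{tr}[\mathbf{\Sigma}(\mathbf{P}-\hat{\mathbf{P}})]=\operatorname{tr}[\mathbf{\Sigma}\mathbf{P}(\mathbf{I}-\hat{\mathbf{P}})]-\operatorname{tr}[\mathbf{\Sigma}(\mathbf{I}-\mathbf{P})\hat{\mathbf{P}}]\ge n\alpha s^2 .$$

The same computation for $\hat{\mathbf{\Sigma}}$ gives $\operatorname{tr}[\hat{\mathbf{\Sigma}}(\hat{\mathbf{P}}-\mathbf{P})]\ge0$. Adding this to $\delta^2$ times the last display and using Cauchy–Schwarz,

$$n\delta^2\alpha s^2\le\operatorname{tr}[(\hat{\mathbf{\Sigma}}-\delta^2\mathbf{\Sigma})(\hat{\mathbf{P}}-\mathbf{P})]\le\sqrt2\,s\,\|\hat{\mathbf{\Sigma}}-\delta^2\mathbf{\Sigma}\|_F ,$$

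which proves (3). ∎

We now combine the two lemmas. The second-moment calculation below also appears in Gonen et al. [9, Section 2.2], who use it for a bound in expectation.

**Theorem 1:** Let $0<\eta<1$. With probability at least $1-\eta$,

$$|r-\hat r|\le\Delta_0:=\frac1{\delta\alpha}\sqrt{\frac8n\log\frac2\eta}.\tag{4}$$

*Proof:* Put $\sigma^2=n\delta^2$ and $\theta=\sqrt{\log(2/\eta)}/\sigma$, so that $\Delta_0=\sqrt8\,\theta/\alpha$. If $\theta>1/2$, then $\Delta_0>1\ge|r-\hat r|$. So assume $\theta\le1/2$.

The $(a,b)$ entry of the $j$th summand in (1) is $q\,x_j(a)x_j(b)$, where $q=p_j(a)p_j(b)$ if $a\ne b$, and $q=\delta p_j(a)$ if $a=b$. In both cases $0\le q\le1$ and $\mathbb{E}q=\delta^2$. Hence $|q-\delta^2|\le1$ and $\operatorname{Var}q\le\mathbb{E}q^2\le\delta^2$. Because $\sum_{a,b}x_j(a)^2x_j(b)^2=1$, the centered summands $\boldsymbol{\xi}_j$ satisfy

$$\|\boldsymbol{\xi}_j\|_F\le1,\qquad\mathbb{E}\|\boldsymbol{\xi}_j\|_F^2\le\delta^2,\qquad\sum_j\boldsymbol{\xi}_j=\hat{\mathbf{\Sigma}}-\delta^2\mathbf{\Sigma}.$$

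By Lemma 1, $\|\hat{\mathbf{\Sigma}}-\delta^2\mathbf{\Sigma}\|_F\le2\theta\sigma^2$ with probability at least $1-\eta$. Substituting into (3) gives (4). ∎

### B. Missing data in the test sample

The following lemma is a rank-one case of the lower matrix Chernoff bound (see [10, Theorem 2.2]). We use the trace exponential of Ahlswede and Winter [11], and estimate its change directly.

**Lemma 3:** Let $\mathbf{w}_1,\dots,\mathbf{w}_M\in\mathbb{R}^d$ satisfy $\|\mathbf{w}_a\|_2\le1$ and $\frac1M\sum_a\mathbf{w}_a\mathbf{w}_a^T=\rho\mathbf{I}$. Let $0<\epsilon<1$. With probability at least $1-\epsilon$,

$$\lambda_{\min}\Big(\sum_{a\in\Omega}\mathbf{w}_a\mathbf{w}_a^T\Big)\ge m\rho-\sqrt{2m\rho\log(d/\epsilon)}.\tag{5}$$

*Proof:* We may assume that the right side is positive. It then equals $(1-\theta)m\rho$, where $\theta=\sqrt{2\log(d/\epsilon)/(m\rho)}\in(0,1)$.

Consider a single update. For symmetric $\mathbf{H}$ and $\|\mathbf{w}\|_2\le1$, let $\mathbf{H}_s=\mathbf{H}-s\mathbf{w}\mathbf{w}^T$ and $h(s)=\operatorname{tr}e^{\mathbf{H}_s}$. The usual derivative formula $\frac{d}{ds}e^{\mathbf{H}_s}=\int_0^1e^{u\mathbf{H}_s}\mathbf{H}_s'\,e^{(1-u)\mathbf{H}_s}du$, which follows by comparing power series, gives

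$$h'(s)=-\mathbf{w}^Te^{\mathbf{H}_s}\mathbf{w},\qquad h''(s)=\int_0^1(\mathbf{w}^Te^{u\mathbf{H}_s}\mathbf{w})(\mathbf{w}^Te^{(1-u)\mathbf{H}_s}\mathbf{w})\,du.$$

Since $\|\mathbf{w}\|_2\le1$, Hölder's inequality in an eigenbasis of $\mathbf{H}_s$ yields $0\le\mathbf{w}^Te^{u\mathbf{H}_s}\mathbf{w}\le(\mathbf{w}^Te^{\mathbf{H}_s}\mathbf{w})^u$ for $0<u<1$. Thus $0\le h''\le-h'$. In particular $h'$ is nondecreasing, so $h''(s)\le-h'(0)$ for $s\ge0$. By Taylor's formula,

$$\operatorname{tr}e^{\mathbf{H}-\theta\mathbf{w}\mathbf{w}^T}\le\operatorname{tr}e^{\mathbf{H}}-(\theta-\theta^2/2)\,\mathbf{w}^Te^{\mathbf{H}}\mathbf{w}.\tag{6}$$

Now draw the indices one at a time. Let $\mathbf{S}_t$ be the sum of $\mathbf{w}_a\mathbf{w}_a^T$ over the first $t$ draws, and let $F_t=\mathbb{E}\operatorname{tr}e^{-\theta\mathbf{S}_t}$. For $t<m$, the next vector $\mathbf{w}$ satisfies

$$\mathbb{E}[\mathbf{w}\mathbf{w}^T\mid\text{first }t\text{ draws}]=\rho\mathbf{I}+c_t(t\rho\mathbf{I}-\mathbf{S}_t),\tag{7}$$

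where $c_t=0$ with replacement and $c_t=1/(M-t)$ without replacement. For every real $\lambda$ we have $(t\rho-\lambda)e^{-\theta\lambda}\ge(t\rho-\lambda)e^{-\theta t\rho}$. Summing over the eigenvalues of $\mathbf{S}_t$ and using $\mathbb{E}\mathbf{S}_t=t\rho\mathbf{I}$,

$$\mathbb{E}\operatorname{tr}[(t\rho\mathbf{I}-\mathbf{S}_t)e^{-\theta\mathbf{S}_t}]\ge e^{-\theta t\rho}\,\mathbb{E}\operatorname{tr}(t\rho\mathbf{I}-\mathbf{S}_t)=0.\tag{8}$$

By (7) and (8), $\mathbb{E}[\mathbf{w}^Te^{-\theta\mathbf{S}_t}\mathbf{w}]\ge\rho F_t$. So (6) with $\mathbf{H}=-\theta\mathbf{S}_t$ gives

$$F_{t+1}\le\left(1-\rho(\theta-\theta^2/2)\right)F_t\le e^{-\rho(\theta-\theta^2/2)}F_t.$$

Since $F_0=d$ and $\operatorname{tr}e^{-\theta\mathbf{S}_m}\ge e^{-\theta\lambda_{\min}(\mathbf{S}_m)}$, Markov's inequality gives

$$\Pr[\lambda_{\min}(\mathbf{S}_m)<(1-\theta)m\rho]\le e^{\theta(1-\theta)m\rho}F_m\le d\,e^{-m\rho\theta^2/2}=\epsilon.\qquad∎$$

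**Definition 1:** (Coherence) Write $\mathbf{y}=\hat{\mathbf{P}}\mathbf{y}+\hat r\mathbf{v}$, where $\mathbf{v}$ is a unit vector orthogonal to the columns of $\hat{\mathbf{B}}$. With $\mathbf{e}_a$ the standard basis vectors, set

$$\mu=\frac Mk\max_a\|\hat{\mathbf{B}}^T\mathbf{e}_a\|_2^2,\qquad\nu=M\max_av(a)^2.$$

These are the quantities $\mu(\hat{\mathbf{B}})$ and $\mu((\mathbf{I}-\hat{\mathbf{P}})\mathbf{y})$ of [2]. If $\hat r=0$, then $\hat r_\Omega=0$ and the choice of $\mathbf{v}$ does not matter.

**Theorem 2:** Fix the masks and let $0<\epsilon<1$. With probability at least $1-2\epsilon$ over $\Omega$,

$$(1-\beta_0)\hat r^2\le\frac Mm\hat r_\Omega^2\le(1+\gamma)\hat r^2,\tag{9}$$

where

$$\beta_0=\sqrt{\frac{2(k\mu+\nu)}m\log\frac{k+1}\epsilon},\qquad\gamma=\nu\sqrt{\frac2m\log\frac1\epsilon}.$$

*Proof:* Following [2], form the matrix $\mathbf{V}=[\hat{\mathbf{B}},\mathbf{v}]$, which has orthonormal columns. Since $(\hat{\mathbf{P}}\mathbf{y})_\Omega$ lies in the range of $\hat{\mathbf{B}}_\Omega$,

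$$\hat r_\Omega=\hat r\,\min_{\mathbf{c}}\left\|\mathbf{V}_\Omega\begin{bmatrix}\mathbf{c}\\1\end{bmatrix}\right\|_2 .$$

The vector multiplying $\mathbf{V}_\Omega$ has norm at least one, and $\mathbf{c}=\mathbf{0}$ is allowed. Therefore

$$\hat r^2\lambda_{\min}(\mathbf{V}_\Omega^T\mathbf{V}_\Omega)\le\hat r_\Omega^2\le\hat r^2\|\mathbf{v}_\Omega\|_2^2.\tag{10}$$

For the lower bound, put $R=k\mu+\nu$. Each row of $\mathbf{V}$ has squared norm at most $R/M$, so Lemma 3 applies to $\mathbf{w}_a=\sqrt{M/R}\,\mathbf{V}^T\mathbf{e}_a$, with $d=k+1$ and $\rho=1/R$. It gives $\frac Mm\lambda_{\min}(\mathbf{V}_\Omega^T\mathbf{V}_\Omega)\ge1-\beta_0$ with probability at least $1-\epsilon$.

For the upper bound, apply Lemma 3 to the scalars $w_a=\sqrt{1-Mv(a)^2/\nu}$, with $d=1$ and $\rho=1-1/\nu\le1$. With probability at least $1-\epsilon$,

$$m-\frac M\nu\|\mathbf{v}_\Omega\|_2^2\ge m-\frac m\nu-\sqrt{2m\log(1/\epsilon)},$$

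that is, $\frac Mm\|\mathbf{v}_\Omega\|_2^2\le1+\gamma$. Inserting both estimates into (10) proves (9). ∎

### C. Combining the Two Estimates

The constants in [2, Theorem 3] are $\gamma$ as above and

$$\Delta=\frac4{\delta\alpha}\sqrt{\frac2{3n}\log\frac{2M}\eta},\qquad\beta=\sqrt{\frac{8(k\mu+\nu)}{3m}\log\frac{2(k+1)}\epsilon}.$$

That theorem asserts (11) below with probability at least $1-\eta-4\epsilon$, under the hypotheses

$$\delta>\sqrt{\frac{8}{3\lambda_1(\mathbf{\Sigma})}\log\frac{2M}\eta},\qquad m\ge\frac{8k\mu}3\log\frac{2k}\epsilon .$$

Its lower bound is meaningful only when $\beta\le1$, and we write $t_+=\max(t,0)$ to cover all cases. The following statement contains it and needs neither hypothesis.

**Theorem 3:** Let $0<\eta,\epsilon<1$. With probability at least $1-\eta-2\epsilon$,

$$\sqrt{(1-\beta)_+}\,(r-\Delta)\le\sqrt{\frac Mm}\,\hat r_\Omega\le\sqrt{1+\gamma}\,(r+\Delta).\tag{11}$$

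The same holds with the smaller constants $\Delta_0,\beta_0$ in place of $\Delta,\beta$.

*Proof:* Since $\Omega$ is independent of the masks, Theorem 2 applies conditionally on them. Hence (4) and (9) hold together with probability at least $1-\eta-2\epsilon$. Taking square roots in (9) and substituting $r-\Delta_0\le\hat r\le r+\Delta_0$ gives (11) with $\Delta_0,\beta_0$.

Finally, $8\le32/3$ and $2\le8/3$ show that $\Delta_0\le\Delta$ and $\beta_0\le\beta$. So (4) and (9) remain true with $\Delta,\beta$, and the same substitution gives (11). ∎

## IV. Comparison with Earlier Proofs

The table lists what each step requires.

| Step | In [2], including its use of [5] | Here |
|---|---|---|
| Training covariance | Matrix Bernstein inequality; entrywise evaluation of the expected squares of the summands | Variance of a $[0,1]$-valued variable; Lemma 1 |
| Principal subspace | Davis–Kahan theorem; canonical angles | Sum of two trace bounds (Lemma 2) |
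| Test residual, lower bound | Matrix Bernstein inequality; a cited eigenvalue bound; a change of basis | Lemma 3 |
| Test residual, upper bound | McDiarmid's inequality | Lemma 3 with $d=1$ |
| Sampling without replacement | Not treated, since [5] samples with replacement | Inequality (8) |

We know of no other published proof of the full theorem. One could streamline the test step of [2] by quoting Tropp's row-sampling bound [10, Lemma 3.4]. That bound depends on the matrix Chernoff inequality, proved from the Golden–Thompson inequality in [11] and from Lieb's concavity theorem in [3]. It also depends on the Hoeffding–Gross–Nesme comparison between the two sampling models [12], [13].

In our proof, the rank-one computation (6) replaces the first of these ingredients, and the single line (8) replaces the second. Inequality (6) is itself a known consequence of Golden–Thompson, and the simplification lies in deriving it directly. Other differential estimates for the trace exponential have been used for matrix concentration in [14], [15].

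The bound (10) also repairs one step of [2]. The proof of Lemma 3 there in effect takes the least eigenvalue of the Gram matrix of $[\hat{\mathbf{B}},\mathbf{y}]$ to be $\hat r^2$. That eigenvalue is $1-\sqrt{1-\hat r^2}$, which is smaller when $0<\hat r<1$. Factoring out $\hat r$ before passing to eigenvalues avoids the loss.

## V. Conclusions

We proved Chi's residual bounds for the RNSC at full strength, using only linear algebra, calculus, and the inequalities of Hölder and Markov. The argument covers test coordinates drawn with or without replacement. It also shows that the training error is at most of order $\sqrt{\log(2/\eta)}/(\delta\alpha\sqrt n)$, whatever the ambient dimension.
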